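# A short proof of the quadratic convergence of a smoothing Newton method for nuclear norm regularized matrix least squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jiang, Sun and Toh solve the inner subproblems of their partial proximal point algorithm by an inexact smoothing Newton method. They prove that the iterates converge quadratically whenever they have an accumulation point at which constraint nondegeneracy holds. We give a short proof of this theorem for the same algorithm under the same hypotheses. Two elementary estimates for ordinary derivatives replace the theory of semismooth matrix functions, the description of the generalized Jacobian and the $P$-matrix arguments. Beyond calculus and basic linear algebra, we quote only Weyl's inequality and the formula for the derivative of a smooth matrix function.

## 1 Introduction

Let $\Re^{p\times q}$, $p\le q$, and the space $\mathcal S^n$ of symmetric matrices carry the trace inner product. We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms, and $x_+=\max\{x,0\}$. Jiang, Sun and Toh [7] study the problem

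$$\min_{X\in\Re^{p\times q}}\Big\{\frac12\|\mathcal A(X)-b\|^2+\rho\|X\|_*+\langle C,X\rangle\ :\ \mathcal B(X)\in d+\{0\}^{s_1}\times\Re_+^{s_2}\Big\},\tag{1}$$

where $\rho>0$, and $\mathcal A$ and $\mathcal B$ are linear maps into $\Re^m$ and $\Re^s$, $s=s_1+s_2$. Each step of their proximal point algorithm leads to a nonsmooth equation involving singular value thresholding. They solve it by the inexact smoothing Newton method of Gao and Sun [6]. Their main result [7, Theorem 4.3] states that if constraint nondegeneracy holds at an accumulation point of the Newton iterates, then the whole sequence converges to that point quadratically.

The proof in [7] verifies the two hypotheses of a convergence theorem quoted from [6]. The first is strong semismoothness, which for the smoothed thresholding operator is quoted from Luo [10]. Results of this kind go back to Sun and Sun [12] and to Chen, Qi and Tseng [3]. In [5], Ding, Sun, Sun and Toh treat general spectral operators by splitting them into smooth and nonsmooth parts. In [8], Liang, Sun and Toh treat a Huber smoothing function through directional derivatives and the strong semismoothness of eigenvalues.

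The second hypothesis is that all elements of Clarke's generalized Jacobian are nonsingular. To verify it, [7] partitions the singular values, derives a block description of the generalized Jacobian, and proves a chain rule and a $P$-matrix property. Analogous arguments for semidefinite programming appear in [2, 6, 8]. Recent methods with spectral correction, such as [9], need only one nonsingular element, but they change the iteration and still invoke strong semismoothness.

In this paper, we prove the theorem of [7] without any of these results. The smoothing parameter is positive at every iterate, so only ordinary derivatives matter, and two estimates for them suffice.

* Proposition 2.1 bounds the linearization error. Euler's identity removes the derivative with respect to the smoothing parameter. Each entry of the error then becomes the inner product of two vectors of first order. The bound is of a known type [3, 8, 10, 12], and our contribution is its direct proof.
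* Proposition 2.2 bounds the quadratic form of the derivative from below. The inequality holds for every matrix and mentions no singular vectors. It therefore passes to the limit as it stands, and replaces the description of the generalized Jacobian.

The remaining steps are the standard line search and Newton arguments of [6, 11], which we give in full. We do not revisit the convergence of the outer proximal point iteration.

Section 2 proves the two estimates. Section 3 states the method and proves the theorem, and section 4 concludes.

## 2 Preliminaries

Suppose that $A\in\mathcal S^n$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $u_1,\dots,u_n$. For $f:\Re\to\Re$, put $f(A)=\sum_i f(\lambda_i)u_iu_i^T$. We use two classical facts.

*Weyl's inequality* [1, Corollary III.2.6]. If $B\in\mathcal S^n$ has eigenvalues $\mu_1\ge\dots\ge\mu_n$, then $|\lambda_i-\mu_i|\le\|A-B\|_2$ for all $i$.

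*The Löwner–Daleckii–Krein formula* ([1, Theorem V.3.3]; see also [3]). If $f$ is continuously differentiable, then so is $A\mapsto f(A)$, and its derivative $\mathrm Df(A)$ satisfies

$$u_i^T\big(\mathrm Df(A)K\big)u_j=f[\lambda_i,\lambda_j]\;u_i^TKu_j,\qquad K\in\mathcal S^n.\tag{2}$$

Here $f[x,x']=(f(x)-f(x'))/(x-x')$ for $x\ne x'$, and $f[x,x]=f'(x)$.

The following definition isolates the part of strong semismoothness that we need.

**Definition 2.1.** *Let $\Psi:[0,\infty)\times\mathcal X\to\mathcal Y$, where $\mathcal X$ and $\mathcal Y$ are Euclidean spaces. We say that $\Psi$ has a quadratic remainder if it is continuously differentiable on $(0,\infty)\times\mathcal X$ and, for every $\bar z=(0,\bar x)$,*

$$\Psi'(z)=O(1),\qquad \Psi(z)-\Psi(\bar z)-\Psi'(z)(z-\bar z)=O(\|z-\bar z\|^2)\tag{3}$$

*as $z=(\varepsilon,x)\to\bar z$ with $\varepsilon>0$.*

In the same limit, (3) gives

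$$\Psi(z)-\Psi(\bar z)=O(\|z-\bar z\|).\tag{4}$$

Polynomial maps have a quadratic remainder, and the property is preserved by linear combinations and by stacking components. It is also preserved by the composition $\Psi_2(\varepsilon,\Psi_1(\varepsilon,x))$. Indeed, put $w=(\varepsilon,\Psi_1(z))$ and $\bar w=(0,\Psi_1(\bar z))$, and let $r_1,r_2$ be the remainders in (3) relative to $\bar z,\bar w$. The composition has a bounded derivative and the remainder $r_2(w)+\Psi_2'(w)(0,r_1(z))$, where $w-\bar w=O(\|z-\bar z\|)$ by (4).

For $\varepsilon\ge0$, the Huber function is

$$\chi_\varepsilon(x)=\begin{cases}(x+\varepsilon/2)^2/(2\varepsilon)&\text{if }|x|<\varepsilon/2,\\ x_+&\text{otherwise.}\end{cases}$$

For $\varepsilon>0$ it is continuously differentiable, and

$$\chi_\varepsilon(x)=\varepsilon\chi_1(x/\varepsilon),\quad 0\le\chi_\varepsilon'\le1,\quad 0\le\frac{\partial\chi_\varepsilon}{\partial\varepsilon}\le\frac18,\quad 0\le\chi_\varepsilon(x)-x_+\le\frac\varepsilon8.\tag{5}$$

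**Proposition 2.1.** *The map $\Phi(\varepsilon,A)=\chi_\varepsilon(A)$ on $[0,\infty)\times\mathcal S^n$ has a quadratic remainder.*

*Proof.* By (2) and (5), $\Phi(\varepsilon,A)=\varepsilon\chi_1(A/\varepsilon)$ is continuously differentiable for $\varepsilon>0$, with a bounded derivative. It is positively homogeneous, so Euler's identity gives $\Phi'(\varepsilon,A)(\varepsilon,A)=\Phi(\varepsilon,A)$. Hence the remainder relative to a fixed point $(0,B)$ is

$$R=\Phi'_A(\varepsilon,A)B-\chi_0(B).$$

Let $t=\varepsilon+\|A-B\|$, and let $\lambda_i,u_i,\mu_i$ be as above. Weyl's inequality gives

$$|\lambda_i-\mu_i|\le t,\qquad \|(B-\mu_iI)u_i\|\le2t.\tag{6}$$

Fix $i$ and $j$, and put

$$\omega=\chi_\varepsilon[\lambda_i,\lambda_j]\in[0,1],\qquad g(x)=\omega x-x_+,\qquad N=g(B)-g(\mu_i)I.$$

For all sufficiently small $t$,

$$u_i^TRu_j=u_i^Tg(B)u_j=u_i^TNu_j.\tag{7}$$

The first equality is (2). For $i\ne j$, the second follows from $u_i^Tu_j=0$. For $i=j$, it follows from $g(\mu_i)=0$, since for small $t$ the slope $\omega=\chi_\varepsilon'(\lambda_i)$ is $1$ if $\mu_i>0$ and is $0$ if $\mu_i<0$.

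The function $g$ is $1$-Lipschitz, and $\omega x-\chi_\varepsilon(x)$ takes the same value at $\lambda_i$ and $\lambda_j$. Thus (5) and (6) give $|g(\mu_j)-g(\mu_i)|\le3t$. Expanding $u_j$ in an eigenbasis of $B$, we obtain

$$\|Nu_j\|\le\|(g(B)-g(\mu_j)I)u_j\|+3t\le\|(B-\mu_jI)u_j\|+3t\le5t.$$

Let $v$ be the component of $u_i$ orthogonal to $\ker(B-\mu_iI)$. Choose $\gamma>0$ so that any two distinct eigenvalues of $B$ differ by at least $\gamma$. Then $\|v\|\le2t/\gamma$ by (6). Since $N$ is symmetric and vanishes on $\ker(B-\mu_iI)$, (7) yields

$$|u_i^TRu_j|=|v^TNu_j|\le10t^2/\gamma .$$

This holds for all $i,j$, so $R=O(t^2)$. $\square$

The bound on $v$ is the simplest case of the residual estimate of Davis and Kahan [4].

Next, we pass to rectangular matrices. Fix $\nu>0$ and put

$$f_\varepsilon(x)=\chi_\varepsilon(x-\nu)-\chi_\varepsilon(-x-\nu).$$

This function is odd and nondecreasing. For a singular value decomposition $W=U[\Sigma\ \ 0]V^T$, the soft thresholding operator and its smoothing are

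$$D_\nu(W)=U[(\Sigma-\nu I)_+\ \ 0]V^T,\qquad \overline D_\nu(\varepsilon,W)=U[f_\varepsilon(\Sigma)\ \ 0]V^T.$$

As in [7], we use the symmetric matrix $\Xi(W)=\begin{bmatrix}0&W\\W^T&0\end{bmatrix}$. Every odd function $f$ satisfies

$$f(\Xi(W))=\Xi\big(U[f(\Sigma)\ \ 0]V^T\big).\tag{8}$$

For odd powers this follows by multiplication, and on a finite set any odd function agrees with an odd polynomial. In particular,

$$\Xi(\overline D_\nu(\varepsilon,W))=\Phi(\varepsilon,\Xi(W)-\nu I)-\Phi(\varepsilon,-\Xi(W)-\nu I).$$

Hence $\overline D_\nu$ has a quadratic remainder. Since $\Phi(0,\cdot)$ is the projection onto the positive semidefinite cone, the case $\varepsilon=0$ also shows that $D_\nu(W)$ is continuous in $(\nu,W)$.

**Proposition 2.2.** *Let $\varepsilon>0$ and $W\in\Re^{p\times q}$. Put $\mathcal J=(\overline D_\nu)'_W(\varepsilon,W)$ and $Z=D_{\nu+\varepsilon}(W)$. Then, for every $H\in\Re^{p\times q}$,*

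$$\langle H,\mathcal JH\rangle\ge0,\qquad \|Z^TH\|^2+\|ZH^T\|^2\le4\|W\|_2^2\,\langle H,\mathcal JH\rangle.\tag{9}$$

*Proof.* Let $L=\|W\|_2$. Let $\lambda_i\in[-L,L]$ and $u_i$ be the eigenvalues and orthonormal eigenvectors of $\Xi(W)$. Put

$$K_{ij}=u_i^T\Xi(H)u_j,\qquad \omega_{ij}=f_\varepsilon[\lambda_i,\lambda_j]\ge0,\qquad a_i=(|\lambda_i|-\nu-\varepsilon)_+\le L.$$

By (2) and (8),

$$2\langle H,\mathcal JH\rangle=\sum_{i,j}\omega_{ij}K_{ij}^2,\qquad \|Z^TH\|^2+\|ZH^T\|^2=\|\Xi(Z)\Xi(H)\|^2=\sum_{i,j}a_i^2K_{ij}^2.$$

It remains to show that $a_i^2\le2L^2\omega_{ij}$, and we may assume $a_i>0$. Then $f_\varepsilon$ has slope $1$ on $[\lambda_i-a_i,\lambda_i+a_i]$. If $\lambda_j$ lies in this interval, then $\omega_{ij}=1$. Otherwise, monotonicity gives $a_i\le|f_\varepsilon(\lambda_i)-f_\varepsilon(\lambda_j)|\le2L\omega_{ij}$. In both cases the claim follows from $a_i\le L$. $\square$

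## 3 An inexact smoothing Newton method and its convergence

We first recall the setting of [7, Section 4]. Fix a proximal center $X_c\in\Re^{p\times q}$ and a proximal parameter $\sigma>0$. Put

$$\nu=\rho\sigma,\quad \widehat{\mathcal A}=(\mathcal A;\mathcal B),\quad \hat b=(b;d),\quad W(y)=X_c-\sigma(C-\widehat{\mathcal A}^*y),$$

and let $T$ be the orthogonal projector of $\Re^{m+s}$ onto $\Re^m\times\{0\}$. Up to an additive constant, the inner subproblem for (1) is

$$\min\Big\{\varphi(y)=\frac12\langle y,Ty\rangle+\frac1{2\sigma}\|D_\nu(W(y))\|^2-\langle\hat b,y\rangle\ :\ y\in\mathcal K=\Re^{m+s_1}\times\Re^{s_2}_+\Big\}.$$

Let $\pi(\varepsilon,\cdot):\Re^{m+s}\to\Re^{m+s}$ apply $\chi_\varepsilon$ to the last $s_2$ coordinates and leave the others unchanged. Fix $\kappa>0$. For $z=(\varepsilon,y)$ with $\varepsilon\ge0$, define

$$\begin{aligned}
\Gamma(z)&=Ty+\widehat{\mathcal A}\,\overline D_\nu(\varepsilon,W(y))-\hat b,\\
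G(z)&=(1+\kappa\varepsilon)y-\pi(\varepsilon,y-\Gamma(z)),\\
E(z)&=(\varepsilon;G(z)).
\end{aligned}\tag{10}$$

The equation $E(z)=0$ says that $\varepsilon=0$ and that $y$ satisfies the optimality condition $y=\Pi_{\mathcal K}(y-\nabla\varphi(y))$, where $\Pi_{\mathcal K}$ is the projection onto $\mathcal K$. Proposition 2.1 with $n=1$ shows that $\pi$ has a quadratic remainder. By composition, **$E$ has a quadratic remainder**.

The following method is [7, Algorithm 2], with the line search constant renamed $\beta$.

**Algorithm 1: The inexact smoothing Newton method of [6, 7].**

**Step 0.** Take $r,\eta,\ell,\tau\in(0,1)$, $\beta\in(0,1/2)$, $\hat\tau\ge1$ and $\hat\varepsilon>0$ with $\delta=\sqrt2\max\{r\hat\varepsilon,\eta\}<1$. Start from $z^0=(\hat\varepsilon,y^0)$, with any $y^0\in\Re^{m+s}$, and $k=0$.

**Step 1.** Put $e_k=\|E(z^k)\|$, and stop if $e_k=0$. Put $\varsigma_k=r\min\{1,e_k^2\}$ and $\eta_k=\min\{\tau,\hat\tau e_k\}$.

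**Step 2.** Find $\Delta^k=(\Delta\varepsilon^k,\Delta y^k)$ such that

$$E(z^k)+E'(z^k)\Delta^k=(\varsigma_k\hat\varepsilon;R_k),\tag{11}$$

where the residual satisfies

$$\|R_k\|\le\min\big\{\eta_k\|G(z^k)+G'_\varepsilon(z^k)\Delta\varepsilon^k\|,\ \eta e_k\big\}.\tag{12}$$

**Step 3.** Let $\alpha_k$ be the largest $\alpha\in\{1,\ell,\ell^2,\dots\}$ with

$$\|E(z^k+\alpha\Delta^k)\|^2\le[1-2\beta(1-\delta)\alpha]\,e_k^2.\tag{13}$$

Put $z^{k+1}=z^k+\alpha_k\Delta^k$, increase $k$ by one and return to Step 1.

Given $\bar y$, put $\overline X=D_\nu(W(\bar y))$. Write $\mathcal B_i$ for the components of $\mathcal B$, and define

$$\begin{aligned}
\mathcal I&=\{1,\dots,s_1\}\cup\{i>s_1:\mathcal B_i(\overline X)=d_i\},\\
\mathcal T(\overline X)&=\{Y\in\Re^{p\times q}:u^TYv=0\ \text{ for all }u\in\ker\overline X^T,\ v\in\ker\overline X\}.
\end{aligned}$$

The *constraint nondegeneracy condition* at $\overline X$ is

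$$\big\{(\mathcal B_i(Y))_{i\in\mathcal I}:Y\in\mathcal T(\overline X)\big\}=\Re^{|\mathcal I|}.\tag{14}$$

This is condition (85) of [7], where the two kernels are described by bases of singular vectors. In terms of the pseudoinverse, $Y\in\mathcal T(\overline X)$ means $(I-\overline X\,\overline X^\dagger)Y(I-\overline X^\dagger\overline X)=0$. Expanding the product shows that every such $Y$ has the form

$$Y=\overline XP+Q\overline X,\qquad P\in\Re^{q\times q},\ Q\in\Re^{p\times p}.\tag{15}$$

**Proposition 3.1.** *(i) The derivative $E'(\varepsilon,y)$ is nonsingular whenever $\varepsilon>0$.*

*(ii) Suppose that $E(\bar z)=0$, where $\bar z=(0,\bar y)$, and that (14) holds at $\overline X=D_\nu(W(\bar y))$. Then $E'(z)^{-1}=O(1)$ as $z\to\bar z$ with $\varepsilon>0$.*

*Proof.* The matrix $E'$ is block triangular with diagonal blocks $1$ and $G'_y$, and it is bounded near $\bar z$. So it suffices to prove both statements for $G'_y$. Differentiating (10) gives

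$$G'_y(z)h=(1+\kappa\varepsilon)h-\Theta(h-Mh),\qquad M=T+\sigma\widehat{\mathcal A}\mathcal J\widehat{\mathcal A}^*.\tag{16}$$

Here $\mathcal J=(\overline D_\nu)'_W(\varepsilon,W(y))$, and $\Theta$ is the Jacobian of $\pi(\varepsilon,\cdot)$ at $y-\Gamma(z)$, a diagonal matrix with entries in $[0,1]$.

Suppose that $(1+\kappa\varepsilon)h=\Theta w$, where $w=h-Mh$. Dividing the inequality $\|\Theta w\|^2\le\langle\Theta w,w\rangle$ by $1+\kappa\varepsilon$ gives $(1+\kappa\varepsilon)\|h\|^2\le\langle h,h-Mh\rangle$. With $H=\widehat{\mathcal A}^*h$, this reads

$$\kappa\varepsilon\|h\|^2+\|Th\|^2+\sigma\langle H,\mathcal JH\rangle\le0.\tag{17}$$

All three terms are nonnegative by (9). Thus $h=0$ if $\varepsilon>0$, which proves (i).

If (ii) fails, there are points $z_n\to\bar z$ with $\varepsilon_n>0$ and unit vectors $h_n$ such that $G_y'(z_n)h_n\to0$. The corresponding $\Theta_n$ and $\mathcal J_n$ are bounded, so we may assume that $(h_n,\Theta_n,\mathcal J_n)\to(h,\Theta,\mathcal J)$. The limit of (16) is $h=\Theta(h-Mh)$, so (17) holds with $\varepsilon=0$. The inequalities (9) also pass to the limit, with $Z=\overline X$. Therefore

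$$h=(0;\xi),\qquad H=\mathcal B^*\xi,\qquad \overline X^TH=0,\qquad H\overline X^T=0\tag{18}$$

for some unit vector $\xi\in\Re^s$.

Let $i\in\{1,\dots,s\}\setminus\mathcal I$ and $j=m+i$. Then $\Gamma_j(\bar z)=\mathcal B_i(\overline X)-d_i\ne0$, while $G(\bar z)=0$ gives $\bar y_j=(\bar y_j-\Gamma_j(\bar z))_+$. This forces $\bar y_j-\Gamma_j(\bar z)<0$. Hence $(\Theta_n)_{jj}=0$ for large $n$, and $\xi_i=h_j=0$.

By (14), some $Y\in\mathcal T(\overline X)$ has $\mathcal B_i(Y)=\xi_i$ for all $i\in\mathcal I$. Now (15) and (18) give the contradiction

$$1=\|\xi\|^2=\langle H,Y\rangle=\langle\overline X^TH,P\rangle+\langle H\overline X^T,Q\rangle=0.\qquad\square$$

The last step is the duality argument of [7, Lemma 4.1], written without coordinates. The next lemma is due to Gao and Sun [6]. We include the usual line search proof.

**Lemma 3.1.** *Algorithm 1 generates an infinite sequence with $\varepsilon^k\ge\varsigma_k\hat\varepsilon>0$. Every accumulation point $\bar z$ of this sequence satisfies $E(\bar z)=0$.*

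*Proof.* Suppose that $\varepsilon^k>0$ and $\varepsilon^k\ge\varsigma_k\hat\varepsilon$, as is true for $k=0$. Then $e_k>0$ and $\varsigma_k>0$, and Step 2 is solvable by Proposition 3.1(i). Since $\min\{1,e_k^2\}\le e_k$, the right-hand side of (11) has norm at most $\delta e_k$. Thus $\psi=\|E\|^2$ satisfies

$$\psi'(z^k)\Delta^k=2\langle E(z^k),E'(z^k)\Delta^k\rangle\le-2(1-\delta)e_k^2.\tag{19}$$

As $\beta<1$, the line search terminates, and $e_{k+1}\le e_k$. The induction is completed by

$$\varepsilon^{k+1}=(1-\alpha_k)\varepsilon^k+\alpha_k\varsigma_k\hat\varepsilon\ge\varsigma_k\hat\varepsilon\ge\varsigma_{k+1}\hat\varepsilon.$$

Let a subsequence converge to $\bar z=(\bar\varepsilon,\bar y)$, and suppose that $e=\lim e_k>0$. Then $\bar\varepsilon\ge r\hat\varepsilon\min\{1,e^2\}>0$, so $E'$ is continuous and nonsingular near $\bar z$. By (11), $\Delta^k$ is bounded along the subsequence. By (19) and the uniform continuity of $\psi'$ near $\bar z$,

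$$\psi(z^k+\alpha\Delta^k)\le[1-2(1-\delta)\alpha]e_k^2+o(\alpha)\qquad(\alpha\downarrow0),$$

uniformly for large $k$ in the subsequence. Hence one fixed power $\alpha$ of $\ell$ satisfies (13) for all these $k$. Then $e_k^2$ decreases by at least $2\beta(1-\delta)\alpha e^2$ infinitely often, which is impossible. So $e_k\to0$. It follows that $\bar\varepsilon=0$, and $E(\bar z)=0$ by (4). $\square$

We can now prove [7, Theorem 4.3].

**Theorem 3.1.** *Suppose that the sequence $z^k=(\varepsilon^k,y^k)$ of Algorithm 1 has an accumulation point $\bar z=(\bar\varepsilon,\bar y)$, and that (14) holds at $\overline X=D_\nu(W(\bar y))$. Then $E(\bar z)=0$, the whole sequence converges to $\bar z$, and*

$$\|z^{k+1}-\bar z\|=O(\|z^k-\bar z\|^2).$$

*Proof.* Lemma 3.1 gives $E(\bar z)=0$. Put $t_k=\|z^k-\bar z\|$. The estimates below hold whenever $t_k$ is sufficiently small, with constants independent of $k$. Since $E$ has a quadratic remainder,

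$$E(z^k)=E'(z^k)(z^k-\bar z)+O(t_k^2).\tag{20}$$

Both $E'(z^k)$ and its inverse are bounded, by (3) and Proposition 3.1(ii). Hence $e_k=O(t_k)$ and $t_k=O(e_k)$.

By Lemma 3.1, $|\Delta\varepsilon^k|=\varepsilon^k-\varsigma_k\hat\varepsilon\le e_k$. As $\eta_k\le\hat\tau e_k$, (12) gives $R_k=O(e_k^2)$. So the right-hand side of (11) is $O(t_k^2)$. Substituting (20) into (11) and applying $E'(z^k)^{-1}$, we obtain

$$z^k+\Delta^k-\bar z=O(t_k^2).$$

The first component of $z^k+\Delta^k$ is $\varsigma_k\hat\varepsilon>0$, so (4) gives $\|E(z^k+\Delta^k)\|=O(t_k^2)=O(e_k^2)$. Since $1-2\beta(1-\delta)>0$, the step $\alpha=1$ satisfies (13) when $t_k$ is small.

Thus there are $c,t_*>0$ with $ct_*\le1/2$ such that $t_k\le t_*$ implies $t_{k+1}\le ct_k^2\le t_k/2$. Because $\bar z$ is an accumulation point, $t_k\le t_*$ for some $k$, and hence for all later $k$. The theorem follows. $\square$

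## 4 Conclusion

We have reproved the theorem of Jiang, Sun and Toh that the inexact smoothing Newton iterates converge quadratically to any accumulation point at which constraint nondegeneracy holds. The matrix analysis consists of the entrywise estimate in Proposition 2.1 and the inequality (9). No strict complementarity is assumed. Singular values that are repeated, zero or equal to the threshold are all covered by the same two arguments.
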